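# Selecting nonlinear gene-environment interactions under strong linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

Running head: Minimax selection of G×E interactions under LD

## Abstract

Varying-coefficient models sort the variants of a gene set into those with varying, constant and zero effects. Nearby variants are strongly correlated, and we ask how large a gene-environment (G×E) interaction must be before it can be assigned to the right variant. We assume Gaussian errors, an environment independent of the genotypes, coefficient functions of Hölder smoothness $r\ge 3/2$, and a number of active variants bounded by a small power of the effective sample size. Let $\delta$ be a lower bound on the sparse eigenvalues of the genotype covariance matrix, and let $\kappa\ge\delta$ be a lower bound on the eigenvalues for the interacting variants alone. With $n$ subjects and $d\ge\log n$ variants, we show that the minimax interaction size for exact selection is of order

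$$\left(\frac{\log d}{n^2\kappa\delta}\right)^{r/(4r+1)}+\left(\frac{\log d}{n\delta}\right)^{1/2}.$$

The nonparametric term is thus governed by the geometric mean $\sqrt{\kappa\delta}$, whereas constant effects are governed by $\delta$. The rate is attained, without knowledge of $r$ or $\kappa$, by an exhaustive search that compares models through a clipped difference of projections. We also give a genotype design on which this procedure succeeds while penalized least squares has no correctly classified global minimizer. The failure holds for every symmetric penalty on the $L_2$ norms of the effects, with a prespecified basis of size $o(n^{1/3})$.

**Key words:** Fine mapping; Linkage disequilibrium; Minimax variable selection; Principal angles; Varying-coefficient model

## 1 Introduction

The effect of a genetic variant may change with a continuous exposure in a way that no parametric form describes. Wu, Zhong and Cui [1] modeled all the variants of a gene set jointly through the varying-coefficient model of Hastie and Tibshirani [2]. Using splines and two SCAD penalties, they separated varying, non-zero constant and zero coefficients. Their theory keeps the eigenvalues of the design away from zero, and their simulations set the correlation of adjacent markers to 0.5. In a densely typed gene, linkage disequilibrium (LD) is far stronger. A region may then show a clear interaction while the responsible variant remains in doubt. How much does LD cost when the shape of the interaction is unknown?

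For constant effects the answer is known. If a variant retains variance $\delta$ after regression on competing variants, the required sample size is multiplied by $1/\delta$. See Udler et al [3] for pairs of SNPs, and Wainwright [4] and Gao and Aragam [5] for sparse linear models. The last paper shows that best subset selection is minimax optimal under general dependence.

For nonparametric effects, Ingster and Stepanova [6] and Butucea and Stepanova [7] found sharp selection boundaries in the additive white noise model, where the components are orthogonal. The boundary for exact selection there has order $(\log d/n^2)^{r/(4r+1)}$. For correlated designs, sufficient conditions for selection are given in Tang et al [8], Li et al [9] and, for multivariate regression, Obozinski et al [10]. Klopp and Pensky [11] obtained minimax estimation rates. To our knowledge, the minimax selection threshold for nonparametric effects under strong correlation has not been determined.

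These results suggest replacing $n$ by $n\delta$ in the nonparametric boundary. We show that the correct replacement is $n\sqrt{\kappa\delta}$, where $\kappa$ measures the conditioning of the interacting variants among themselves. When those variants are well separated from each other, $\kappa$ is of order one, however tightly each is linked to its non-interacting neighbors. LD then multiplies the nonparametric part of the sample size by only $\delta^{-1/2}$. The upper and lower bounds match up to constants in a sparse model with Gaussian errors and gene-environment independence. We also show that best subset selection on a prespecified basis of size $o(n^{1/3})$ can miss this rate by a power of $n$, in contrast with [5].

Several ingredients are borrowed. Selection by pairwise tests follows Birgé [12], and testing at several resolutions follows Baraud et al [13]. Our test matrix interpolates between the difference of two projections and its sign, which is Helstrom's test for two quantum states [14]. Its analysis uses the geometry of two subspaces in Halmos [15]. The lower bound uses Ingster's random signs [16]. The fact that information about a direction is quadratic in the energy of a weak signal is familiar from singular subspace estimation [17].

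Section 2 describes the procedure and states the results. Section 3 works out two LD structures, and Section 4 discusses the limitations. All proofs are in the Appendix.

## 2 Statistical Method

### 2.1 Varying-coefficient model and candidate spaces

We observe $n$ independent copies of $(\mathbf X,Z,Y)$, where

$$Y=\sum_{j=0}^d\beta_j(Z)X_j+\varepsilon. \tag{1}$$

Here $X_0=1$, the genotype vector $\mathbf X=(X_1,\ldots,X_d)^T$ has covariance matrix $\Sigma$, and $Z\in[0,1]$ is the environment. Let $\mathcal V$, $\mathcal C$ and $\mathcal Z$ be the sets of $j\ge1$ for which $\beta_j$ is varying, a non-zero constant and zero. The size of an interaction is $\mathrm{sd}(\beta_j)=\{\mathrm{Var}\,\beta_j(Z)\}^{1/2}$. We write $\ell=\log d$, and $s$ denotes an upper bound on $|\mathcal V|+|\mathcal C|$.

Let $\mathcal P_k$ be the space of piecewise polynomials of degree at most $p$ on $k$ equal subintervals of $[0,1]$. For $S,T\subset\{1,\ldots,d\}$, define

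$$\mathcal M_k(S,T)=\Big\{h_0(Z)+\sum_{j\in S\cup T}h_j(Z)X_j:\ \text{all } h_j\in\mathcal P_k,\ \ h_j\text{ constant for }j\in T\setminus S\Big\}.$$

A function and the vector of its $n$ observed values are denoted by the same letter. Let $P_k(S,T)$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal M_k(S,T)$. We omit $T$ when it is empty.

### 2.2 Computational Algorithm

Least squares compares two models with projections $P$ and $P'$ through $\mathbf Y^T(P-P')\mathbf Y$. Up to sign, the non-zero eigenvalues of $P-P'$ are the sines of the principal angles between the models. The noise in the comparison comes mainly from the large angles, while the signal may lie along the small ones. We therefore clip the eigenvalues. Let

$$\psi_t(x)=\max\{-t,\min(x,t)\},$$

applied to a symmetric matrix through its spectral decomposition. The grid $\mathcal K$, its largest element $K$ and the levels $t_k$ are specified in Section 2.3.

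*Initial fits.* Let $\hat g$ be the best least squares fit of $\mathbf Y$ by an affine function of at most $s$ genotypes. Put

$$\tilde{\mathbf Y}=\mathbf Y-\hat g,\qquad \hat\sigma^2=n^{-1}\min_{|S|\le s}\|\mathbf Y-P_K(S)\mathbf Y\|^2.$$

*Stage 1.* For sets $S\ne T$ of size at most $s$ and $k\in\mathcal K$, compute

$$H=\psi_{t_k}\{P_k(S,T)-P_k(T,S)\},\qquad W_k(S,T)=\tilde{\mathbf Y}^TH\tilde{\mathbf Y}-\hat\sigma^2\,\mathrm{tr}H. \tag{2}$$

We say that $S$ *defeats* $T$ if $|S|\ge|T|$ and

$$\max_{k\in\mathcal K}W_k(S,T)>80\,\hat\sigma^2\,|S\setminus T|\,\ell. \tag{3}$$

Let $\hat{\mathcal V}$ be an undefeated set of smallest size, or the empty set if there is none.

*Stage 2.* Apply the same rule to the subsets of the complement of $\hat{\mathcal V}$ of size at most $s$. The left side of (3) is now replaced by $\mathbf Y^TH\mathbf Y-\hat\sigma^2\,\mathrm{tr}H$, with $H=P_K(\hat{\mathcal V},S)-P_K(\hat{\mathcal V},T)$. This gives $\hat{\mathcal C}$, and the remaining variants form $\hat{\mathcal Z}$.

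### 2.3 Selection of tuning parameters

Let $\delta$ be the eigenvalue bound in (A3) below, and call $n_e=n\delta/\ell$ the effective sample size. We take

$$\mathcal K=\{\text{powers of two in }[s^2\log n_e,\ n_e^{1/3}]\},\qquad t_k=\min\left\{1,\sqrt{\frac{\ell}{(p+1)k}}\right\}.$$

This level makes the quadratic noise in (2) of order $\ell$ for each variant exchanged. The inputs are $s$, $p$ and $\delta$, and $\delta$ enters only through the ends of the grid. The constant 80 has not been optimized.

### 2.4 Asymptotic Results

The constants $r,L,p,\sigma,C_1,C_2$ below are fixed. The quantities $d$, $s$ and $0<\delta\le\kappa\le1/2$ may depend on $n$.

(A1) We have $3/2\le r\le p+1$. Each $\beta_j$, $j=0,\ldots,d$, is bounded by $L$. Its derivative of order $r_1=\lceil r\rceil-1$ is Hölder of order $r-r_1$ with constant $L$.

(A2) The variables $\mathbf X\in[-1,1]^d$, $Z$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. The density of $Z$ on $[0,1]$ lies between $C_1>0$ and $C_2<\infty$.

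(A3) We have $|\mathcal V|+|\mathcal C|\le s$. Every principal submatrix of $\Sigma$ of order at most $3s$ has smallest eigenvalue at least $\delta$. The submatrix $\Sigma_{\mathcal V}$ has smallest eigenvalue at least $\kappa$.

(A4) We have $d\ge\log n$, $n_e\to\infty$ and $2\le s\le n_e^{1/(4r+2)}$.

(A1) is the smoothness condition of [1], with a uniform radius. Independence of $\mathbf X$ and $Z$ is also assumed in [11]. (A3) involves no incoherence condition and no upper bound on eigenvalues. (A4) allows $d$ to be much larger than $n$. Define

$$\rho_n=\left(\frac{\log d}{n^2\kappa\delta}\right)^{r/(4r+1)}+\left(\frac{\log d}{n\delta}\right)^{1/2}. \tag{4}$$

**Theorem 1.** Under (A1–A4) there is a constant $C_0$, depending only on the fixed constants, such that the following hold with probability tending to 1, uniformly over the model.

(1) The set $\mathcal V$ is undefeated at stage 1.

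(2) If $\mathrm{sd}(\beta_j)\ge C_0\rho_n$ for all $j\in\mathcal V$, then $\hat{\mathcal V}=\mathcal V$.

(3) If in addition $|\beta_j|\ge C_0n_e^{-1/2}$ for all $j\in\mathcal C$, then $\hat{\mathcal C}=\mathcal C$ and $\hat{\mathcal Z}=\mathcal Z$.

Part (1) needs no minimum effect size, so the undefeated sets form a confidence set for $\mathcal V$. The next theorem shows that neither threshold can be improved. Its second part is a genotype version of the known linear bound [4, 5].

**Theorem 2.** Assume (A4) and let $\epsilon>0$. There is $c_0>0$ such that, for all large $n$, the following hold for a known distribution of $(\mathbf X,Z)$ with genotypes in $\{-1,0,1\}$ in Hardy–Weinberg equilibrium.

(1) For every estimator $\tilde{\mathcal V}$ there is a model satisfying (A1–A3), with $\mathcal C=\emptyset$ and $\mathrm{sd}(\beta_j)\ge c_0\rho_n$ on $\mathcal V$, under which $P(\tilde{\mathcal V}=\mathcal V)\le\epsilon$.

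(2) For every estimator $\tilde{\mathcal C}$ there is a model satisfying (A1–A3), with $\mathcal V=\emptyset$ and $|\beta_j|\ge c_0n_e^{-1/2}$ on $\mathcal C$, under which $P(\tilde{\mathcal C}=\mathcal C)\le\epsilon$.

We now turn to penalized least squares. Let $\mathcal F_n$ be a nonrandom space with an $L_2[0,1]$-orthonormal basis $1,B_1,\ldots,B_q$ satisfying $\sum_lB_l^2\le C_3q$ for a fixed $C_3$. Splines of fixed degree with uniform knots are an example. For $h_0,\ldots,h_d\in\mathcal F_n$, let

$$Q(h)=\sum_{i=1}^n\Big\{Y_i-\sum_{j=0}^dh_j(Z_i)X_{ij}\Big\}^2+\mathrm{Pen}(h). \tag{5}$$

We call $\mathrm{Pen}\in[0,\infty]$ a *symmetric norm penalty* if it is a permutation invariant function of the $d$ pairs $(|\int h_j|,\ \|h_j-\int h_j\|_{L_2})$, $j\ge1$, and vanishes when all of them are zero. Examples are best subset selection, the group lasso, and the double SCAD penalty of [1] written in this basis.

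**Theorem 3.** Suppose $r\ge3/2$, $d\to\infty$, $1\le q=o(n^{1/3})$ and $n^{-1/(4r+2)}\le\delta\le1/4$. There are $c>0$ and models satisfying (A1–A3), with Hardy–Weinberg genotypes, $\kappa=1/2$, $\mathcal V=\{1,2\}$, $\mathcal C=\emptyset$ and

$$\mathrm{sd}(\beta_1)=\mathrm{sd}(\beta_2)\ge c\,(n\delta)^{-2r/(4r+1)},$$

under which the following hold with probability tending to 1.

(1) Simultaneously for all symmetric norm penalties, every fit that classifies all variants correctly has a strictly larger value of $Q$ than some fit that does not.

(2) If also $r\le p+1$, $d\ge\log n$ and $\delta\log d\to0$, the procedure of Section 2.2 with $s=2$ classifies all variants correctly.

Since (1) holds for all these penalties at once, it covers data-driven penalty parameters. It does not cover variant-specific weights, a data-driven basis, or local minimizers.

## 3 Examples

Inverting (4) shows that interactions of size $\rho$ require

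$$n\asymp\frac{\log d}{\delta\rho^2}+\sqrt{\frac{\log d}{\kappa\delta}}\ \rho^{-2-1/(2r)}. \tag{6}$$

The first term is the sample size for constant effects. The second is the cost of the unknown shape.

In example 1, haplotypes are stationary Markov chains with allele frequency 1/2 and adjacent correlation $\alpha=1-4\delta\ge0$. Then $\Sigma_{jj'}=\alpha^{|j-j'|}/2$, which is the LD pattern of the simulations in [1] with $\alpha$ allowed to approach 1. Suppose that the interacting variants are at least $w$ markers apart. The inverse of any principal submatrix of $\Sigma$ is tridiagonal, and bounding its absolute row sums gives (A3) with

$$\kappa=\frac{1-\alpha^w}{2(1+\alpha^w)}\asymp\min(1,w\delta).$$

LD therefore multiplies the second term of (6) by $\max\{\delta^{-1/2},\ \delta^{-1}w^{-1/2}\}$. For this particular design, with $d\ge w+2$, the rate (4) is necessary with $\log d$ replaced by 1; see the end of the proof of Theorem 2.

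When $w\delta\gtrsim1$, the two terms of (4) cross at $\delta\asymp n^{-1/(2r+1)}\log d$, where $\rho_n$ is of the order of the estimation rate $n^{-r/(2r+1)}$. On denser maps, an interaction of unknown shape can be located at the same rate as a constant effect.

Example 2 is the design of Theorem 3. The variants come in pairs, and no two variants have correlation above 1/2. The sums $X_1+X_2$, $X_3+X_4,\ldots$ are nearly equal, while the differences $X_1-X_2$, $X_3-X_4,\ldots$ are uncorrelated. The signal is $\beta(Z)(X_1+X_2)$, of size $\rho$.

With $k$ basis functions, the true pair and another pair have about $k$ principal angles of order $\sqrt\delta$, which carry the signal, and $k$ right angles, which carry only noise. The difference in residual sums of squares has mean of order $n\delta\rho^2$ and noise of order at least $\sqrt k$. Clipping at a level $t\le\sqrt\delta$ changes the mean to $tn\sqrt\delta\rho^2$ and the quadratic noise to $t\sqrt k$. Their ratio improves by the factor $\delta^{-1/2}$.

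## 4 Discussion

One eigenvalue bound describes the minimax difficulty of selecting constant effects, but selecting functions needs two. Correlation among the interacting variants themselves can be much more costly than correlation between them and their neighbors. To gain from this difference, a procedure must limit the noise from directions in which two candidate models differ greatly, and clipping does so.

The procedure makes of order $d^{2s}$ comparisons at each resolution, so it is feasible only for small $s$. The results concern rates, and no numerical study is reported. The lower bound is minimax over the class (A3), and a particular LD matrix may be easier. The proofs use Gaussian tails, so the $t(3)$ errors simulated in [1] are not covered. They also use gene-environment independence, which makes the approximation error orthogonal to every candidate model. We do not know whether (4) persists when LD changes with the environment.

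## Appendix: Technical Proofs

### Useful notations and lemmas

By rescaling we take $\sigma=1$. The letters $C,c$ denote positive constants depending only on the fixed constants, and $n$ is large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|h\|_2^2=Eh^2$. We use the following known facts.

(F1) If $U_i\in\mathbb R^M$ are i.i.d. with $EU_iU_i^T=I$ and $\|U_i\|^2\le\Lambda$, then $P(\|n^{-1}\sum U_iU_i^T-I\|>\eta)\le2Me^{-n\eta^2/(3\Lambda)}$ for $0<\eta\le1$ [18].

(F2) If $\xi_i$ are independent centered vectors with $\|\xi_i\|\le b$ and $\sum E\|\xi_i\|^2\le v$, then $\|\sum\xi_i\|^2\le C(vx+b^2x^2)$ with probability at least $1-2e^{-x}$ [19].

(F3) If $\zeta$ has independent centered sub-Gaussian entries with variance proxy $v$, and $P$ is a projection of rank $M$, then $\|P\zeta\|^2\le v(2M+3x)$ with probability at least $1-e^{-x}$ [20].

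(F4) For symmetric $H$ and standard normal $\boldsymbol\varepsilon$, we have $\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\mathrm{tr}H\ge-2\|H\|_F\sqrt{2x}-2\|H\|x$ with probability at least $1-2e^{-x}$. This is Lemma 1 of [21], applied to the positive and negative parts of $H$.

(F5) For positive semidefinite $G,G_0$, we have $\|G^{1/2}-G_0^{1/2}\|_F^2\le\mathrm{tr}|G-G_0|$ [22].

The geometric mean comes from the first lemma.

**Lemma 1.** Let $P,P'$ be orthogonal projections with ranges $\mathcal E,\mathcal E'$, and let $H=\psi_t(P-P')$ with $t>0$.

(1) For $f\in\mathcal E$, we have $\|Hf\|^2\le f^THf$.

(2) Suppose a seminorm $\nu$ on $\mathcal E$ satisfies $\|f\|^2\ge\kappa\nu(f)^2$ and $\mathrm{dist}(f,\mathcal E')^2\ge\delta\nu(f)^2$ for all $f\in\mathcal E$. Then

$$f^THf\ge\tfrac12\min\big(\delta,\ t\sqrt{\kappa\delta}\big)\,\nu(f)^2,\qquad f\in\mathcal E.$$

*Proof.* Put $D=P-P'$. Direct multiplication gives

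$$PD^2=D^2P=PDP=P-PP'P.$$

Hence every function of $D^2$ maps $\mathcal E$ into itself. Write $\psi_t(x)=x\,\chi(x^2)$ with $\chi(u)=\min(1,t/\sqrt u)$. For $f\in\mathcal E$,

$$f^THf=f^TPDP\,\chi(D^2)f=f^TD^2\chi(D^2)f=f^T\varphi(D)f,$$

where $\varphi(x)=\min(x^2,t|x|)$. Since $\psi_t^2\le\varphi$, part (1) follows.

For (2), let $a=\sqrt{\delta/\kappa}$. Considering $|x|\le a$ and $|x|>a$ separately gives

$$\varphi(x)\ge\min(1,t/a)\min(x^2,a^2).$$

Split $f=f_1+f_2$ along the spectral subspaces $\{D^2\le a^2\}$ and $\{D^2>a^2\}$. Both parts lie in $\mathcal E$, and $\|Df_1\|=\mathrm{dist}(f_1,\mathcal E')$. Therefore

$$f^THf\ge\min(1,t/a)\big(\|Df_1\|^2+a^2\|f_2\|^2\big)\ge\min(1,t/a)\,\delta\,\{\nu(f_1)^2+\nu(f_2)^2\}.$$

The sum in braces is at least $\nu(f)^2/2$. □

Bounds of the next type are known for symmetric Gaussian mixtures; see, for example, [23]. We include a proof of the form we need.

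**Lemma 2.** Let $\mathbb M_u=\frac12N(u,I)+\frac12N(-u,I)$. Then

$$\mathrm{KL}(\mathbb M_u,\mathbb M_v)\le4(\|u\|^2+\|v\|^2)\|u-v\|^2.$$

*Proof.* Let $\mu=\max(\|u\|,\|v\|)$. Convexity gives the bound $\|u-v\|^2/2$, which suffices if $\mu>1$. Suppose $\mu\le1$, and define

$$F(w)=E\{\log\cosh(u^Ty)-\log\cosh(v^Ty)\},\qquad y\sim N(w,I).$$

The function $F$ is even, and the two divergences between $\mathbb M_u$ and $\mathbb M_v$ sum to $F(u)-F(v)$. Moreover,

$$\nabla^2F(w)=E\{\mathrm{sech}^2(u^Ty)uu^T-\mathrm{sech}^2(v^Ty)vv^T\}.$$

The function $\mathrm{sech}^2$ is bounded by 1 and is 1-Lipschitz. So for $\|w\|\le\mu$,

$$\|\nabla^2F(w)\|\le2\mu\|u-v\|+\mu^2E|(u-v)^Ty|\le4\mu\|u-v\|.$$

As $\nabla F(0)=0$, we have $\|\nabla F\|\le4\mu^2\|u-v\|$ on this ball. Integrating from $v$ to $u$ proves the lemma. □

Let $\Pi_k$ be the projection onto $\mathcal P_k$ in $L_2$ of the law of $Z$, and let $\bar\beta_j=E\beta_j(Z)$. Put

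$$g=\sum_{j=0}^d\bar\beta_jX_j,\qquad R_k=\sum_{j\in\{0\}\cup\mathcal V}(\beta_j-\Pi_k\beta_j)(Z)X_j.$$

By (A2), the squares of an orthonormal basis of $\mathcal P_k$ sum to at most $Ck$. Since $\Pi_k$ acts separately on cells of probability at most $C/k$, it is bounded in the supremum norm. Taylor's theorem then gives

$$\|\beta_j-\Pi_k\beta_j\|_\infty\le Ck^{-r},\qquad |R_k|\le Csk^{-r}. \tag{B.1}$$

**Lemma 3.** Assume (A1–A4) and let $\eta^2=1/(s^3\log n_e)$. With probability tending to 1, uniformly over the model, the following hold for all $k\in\mathcal K$ and $|J|\le3s$.

(1) $|h^Th'-nE(hh')|\le\eta n\|h\|_2\|h'\|_2$ for all $h,h'\in\mathcal M_k(J)$.

(2) $\|P_k(J)R_k\|^2\le\ell/4$.

(3) $\|\hat g-g\|^2\le Cs^3\ell$.

(4) $|\hat\sigma^2-1|\le n_e^{-1/4}$.

*Proof.* We have $s\le n_e^{1/8}$, $n_e^{1/3}/2\le K\le n_e^{1/3}$ and $|\mathcal K|\le\log n\le d$. There are at most $e^{5s\ell}$ pairs $(J,k)$.

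(1) Multiply the entries of $(1,\Sigma_J^{-1/2}(\mathbf X_J-E\mathbf X_J))$ by an orthonormal basis of $\mathcal P_k$. By independence, the products form an orthonormal basis $U$ of $\mathcal M_k(J)$. It has at most $Csk$ entries, and $\|U\|^2\le\Lambda=Csk/\delta$. The exponent in (F1) is at least

$$\frac{c\,n\delta}{s^4K\log n_e}\ge c\,s\ell\,\frac{n_e^{1/24}}{\log n_e}.$$

This is of larger order than $5s\ell+\log(CsK)$, so a union bound proves (1).

(2) By independence, $E(UR_k)=0$. Use (1), (B.1) and (F2) with $x=6s\ell$. Since $\Lambda x/n\le Csk$,

$$\|P_k(J)R_k\|^2\le\frac2n\Big\|\sum_iU_iR_{ki}\Big\|^2\le Cs^2k^{-2r}\Big(skx+\frac{\Lambda x^2}n\Big)\le Cs^4k^{1-2r}\ell.$$

This is $o(\ell)$, because $k^{2r-1}\ge k^2\ge s^4\log^2n_e$.

(3) Given the genotypes, $\zeta=\mathbf Y-g$ has independent centered sub-Gaussian entries with variance proxy $Cs^2$. The inequality $\|\mathbf Y-\hat g\|\le\|\zeta\|$ implies $\|\hat g-g\|\le2\max_P\|P\zeta\|$. Here $P$ ranges over the projections onto affine functions of at most $2s$ genotypes. Apply (F3) with $x=6s\ell$.

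(4) Taking $S=\mathcal V\cup\mathcal C$ gives

$$\hat\sigma\le n^{-1/2}\|\boldsymbol\varepsilon\|+CsK^{-r}\le n^{-1/2}\|\boldsymbol\varepsilon\|+Cn_e^{-3/8}.$$

Conversely, enlarge each $\mathcal M_K(S)$ by the true mean vector, which can only reduce the residual. Then (F3) and a union bound give $n\hat\sigma^2\ge\|\boldsymbol\varepsilon\|^2-Cs(K+\ell)$. Finally, $s(K+\ell)/n=o(n_e^{-1/2})$ and $\|\boldsymbol\varepsilon\|^2/n=1+O_p(n^{-1/2})$. □

### Proofs of Theorem 1

**(A) Proof of Theorem 1(1)**

Fix $k\in\mathcal K$ and $T\ne\mathcal V$ with $|T|\le s$. Put

$$m=\max(|\mathcal V\setminus T|,|T\setminus\mathcal V|),\qquad D=P_k(\mathcal V,T)-P_k(T,\mathcal V),\qquad H=\psi_{t_k}(D).$$

Both model spaces contain $\mathcal M_k(\mathcal V\cap T,\mathcal V\cup T)$, with codimension at most $m(p+1)k$. Thus $\mathrm{rank}\,D\le2m(p+1)k$, and

$$\|H\|\le1,\qquad\|H\|_F^2\le2m\ell,\qquad|\mathrm{tr}H|\le2m\sqrt{(p+1)K\ell}. \tag{B.2}$$

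Write $\tilde{\mathbf Y}=f+e+\boldsymbol\varepsilon$, where

$$f=\sum_{j\in\{0\}\cup\mathcal V}(\Pi_k\beta_j-\bar\beta_j)(Z)X_j\in\mathcal M_k(\mathcal V,T),\qquad e=R_k+\Delta,\qquad\Delta=g-\hat g.$$

Let $P_D$ project onto the range of $D$. We first show that, on the event of Lemma 3,

$$\|P_De\|^2\le\ell. \tag{B.3}$$

The range of $D$ lies in $\mathcal M_k(\mathcal V\cup T)$, so $\|P_DR_k\|\le\sqrt\ell/2$. This range is also orthogonal in $\mathbb R^n$ to the affine functions of $\mathbf X_{\mathcal V\cup T}$. Hold the coefficients of $\Delta$ fixed, and let $\Delta'$ be $\Delta$ minus its population projection onto these affine functions. Then $P_D\Delta=P_D\Delta'$.

By independence, $E(\Delta'h)=0$ for every $h\in\mathcal M_k(\mathcal V\cup T)$. Together, $\Delta'$ and $h$ involve at most $3s$ variants. Lemma 3(1) therefore gives

$$|h^T\Delta'|\le\eta n\|h\|_2\|\Delta'\|_2\le\eta n\|h\|_2\|\Delta\|_2\le2\eta\|h\|\|\Delta\|.$$

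Hence $\|P_D\Delta\|\le2\eta\|\Delta\|=o(\sqrt\ell)$ by Lemma 3(3), which proves (B.3).

Both $H$ and $f$ are determined by the design. Condition on the design and set $x=5m\ell$. By Gaussian concentration, (F4) and (B.2), with probability at least $1-4e^{-x}$,

$$f^TH\boldsymbol\varepsilon\ge-\sqrt{2x}\,\|Hf\|,\qquad\|H\boldsymbol\varepsilon\|\le5\sqrt{m\ell},\qquad\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\mathrm{tr}H\ge-19m\ell.$$

At most $(d+1)^{2m}\le d^{3m}$ sets $T$ have a given $m$, and $|\mathcal K|\le d$. So these bounds hold for all $(T,k)$ with probability $1-O(1/d)$.

Lemma 1(1), Lemma 3(4), (B.2) and (B.3) now yield

$$2f^TH\boldsymbol\varepsilon\ge-\tfrac14f^THf-40m\ell,\qquad 2f^THe\ge-\tfrac14f^THf-4\ell,$$

$$e^THe+2e^TH\boldsymbol\varepsilon\ge-11m\ell,\qquad|(\hat\sigma^2-1)\mathrm{tr}H|\le m\ell.$$

Expanding (2) and adding the bounds, we obtain

$$W_k(\mathcal V,T)\ge\tfrac12f^THf-75m\ell. \tag{B.4}$$

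If $|T|\ge|\mathcal V|$, then $m=|T\setminus\mathcal V|$. Since $f^THf\ge0$,

$$W_k(T,\mathcal V)=-W_k(\mathcal V,T)\le75m\ell<80\hat\sigma^2m\ell.$$

Thus no set defeats $\mathcal V$. □

**(B) Proof of Theorem 1(2)**

By part (1), it suffices to show that $\mathcal V$ defeats every $T\ne\mathcal V$ with $|T|\le|\mathcal V|$. For such $T$, we have $m=|\mathcal V\setminus T|$.

For $h=\sum_jh_j(Z)X_j$, let $\mathbf h=(h_1,\ldots,h_d)^T(Z)$ and $\tilde{\mathbf h}=\mathbf h-E\mathbf h$. Conditioning on $Z$ gives

$$Eh^2\ge E(\mathbf h^T\Sigma\mathbf h)\ge E(\tilde{\mathbf h}^T\Sigma\tilde{\mathbf h}). \tag{B.5}$$

On $\mathcal M_k(\mathcal V,T)$ define

$$\nu(h)^2=\frac n2\sum_{j\in\mathcal V\setminus T}\mathrm{sd}(h_j)^2.$$

By Lemma 3(1) and (A3), the observed values of $h$ determine its coefficient functions. So $\nu$ is a seminorm on the range of $P_k(\mathcal V,T)$.

For $h\in\mathcal M_k(\mathcal V,T)$, the vector $\tilde{\mathbf h}$ is supported on $\mathcal V$. Hence $\|h\|^2\ge\frac n2Eh^2\ge\kappa\nu(h)^2$. If $h'\in\mathcal M_k(T,\mathcal V)$, its coefficients on $\mathcal V\setminus T$ are constant. Applying (B.5) to $h-h'$ then gives $\|h-h'\|^2\ge\delta\nu(h)^2$. Thus Lemma 1(2) applies.

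Since $\kappa\ge\delta$,

$$n_e^{-1/2}\le\rho_n\le2n_e^{-2r/(4r+1)}.$$

Let $k$ be the largest power of two not exceeding $\rho_n^{-1/r}$. Then $c\,n_e^{2/(4r+1)}\le k\le n_e^{1/3}$, so $k\in\mathcal K$ by (A4). For large $C_0$, (B.1) gives $\mathrm{sd}(\Pi_k\beta_j)\ge C_0\rho_n/2$ on $\mathcal V$. Consequently

$$f^THf\ge\frac{C_0^2}{16}\,m\,n\rho_n^2\min\big(\delta,\ t_k\sqrt{\kappa\delta}\big).$$

By (4), $n\rho_n^2\delta\ge\ell$. If $t_k=1$, the minimum equals $\delta$. Otherwise (4) gives

$$n\rho_n^2\,t_k\sqrt{\kappa\delta}\ge\sqrt{\frac{\ell}{p+1}}\ n\sqrt{\kappa\delta}\,\rho_n^{2+1/(2r)}\ge\frac{\ell}{\sqrt{p+1}}.$$

In both cases (B.4) yields $W_k(\mathcal V,T)\ge(cC_0^2-75)m\ell$. This exceeds the threshold in (3) when $C_0$ is large. □

**(C) Proof of Theorem 1(3)**

On the event $\hat{\mathcal V}=\mathcal V$, stage 2 compares $\mathcal C$ with $T$ through $H=P_K(\mathcal V,\mathcal C)-P_K(\mathcal V,T)$. Put $m=\max(|\mathcal C\setminus T|,|T\setminus\mathcal C|)$. Then $H=\psi_1(H)$ has rank at most $2m$, so (B.2) holds.

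Write $\mathbf Y=f+R_K+\boldsymbol\varepsilon$ with $f\in\mathcal M_K(\mathcal V,\mathcal C)$. Lemma 3(2) gives (B.3) for $e=R_K$. The argument of (A) therefore gives (B.4) for the stage 2 statistic, and $\mathcal C$ is undefeated.

If $|T|\le|\mathcal C|$, the first inequality of (B.5) gives

$$f^THf=\mathrm{dist}\{f,\mathcal M_K(\mathcal V,T)\}^2\ge\frac{n\delta}2\sum_{j\in\mathcal C\setminus T}\beta_j^2\ge\frac{C_0^2}2m\ell.$$

So $\mathcal C$ defeats $T$ for large $C_0$, and $\hat{\mathcal C}=\mathcal C$. □

### Proofs of Theorem 2

In this proof and the next, $Z$ is uniform. The vector $\mathbf X$ is the average of two independent copies of a haplotype in $\{-1,1\}^d$. The last step in generating a haplotype flips its loci independently, with probabilities in $[\delta,1/2]$. Conditioning on the earlier steps shows that

$$\Sigma\succeq2\delta(1-\delta)I\succeq\delta I.$$

Fix a smooth $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. For $\omega\in[-1,1]^k$, put

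$$\beta_\omega(z)=\rho\sum_{l=1}^k\omega_l\,\phi(kz-l+1). \tag{B.6}$$

This function satisfies (A1) if $\rho\le c_1k^{-r}$, for a small fixed $c_1$. Also $\mathrm{sd}(\beta_\omega)^2=\rho^2\|\omega\|^2/k$.

**(A) Proof of Theorem 2(1)**

To generate a haplotype, copy one fair sign to all loci. Flip locus 1 with probability $\kappa$ and each other locus with probability $\delta$. For distinct $j,j'\ge2$, the smallest eigenvalue of $\Sigma_{\{1,j\}}$ is $\frac12\{1-(1-2\kappa)(1-2\delta)\}\ge\kappa$, and

$$E(X_j-X_1)^2\le4\kappa,\qquad E(X_j-X_{j'})^2\le4\delta. \tag{B.7}$$

Take $k=\lfloor\rho_n^{-1/r}\rfloor$ and $\rho=c_0\rho_n$, with $c_0\le\min(c_1,1)$. For $j=2,\ldots,d$, consider

$$Y=\beta_\omega(Z)(X_j-X_1)+\varepsilon,$$

for which $\mathcal V=\{1,j\}$. Let $\mathbb P_j$ be the law of the sample when $\omega$ is uniform on $\{-1,1\}^k$. By convexity and (B.7),

$$\mathrm{KL}(\mathbb P_j,\mathbb P_{j'})\le2n\delta\rho^2. \tag{B.8}$$

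For a second bound, condition on the design. The responses in different cells are independent. Under $\mathbb P_j$, those in cell $l$ have law $\mathbb M_u$, with $u_i=\rho\,\phi(kZ_i-l+1)(X_{ij}-X_{i1})$. Let $v$ be the corresponding vector for $j'$. Separating pairs of distinct subjects from repeated subjects and using (B.7), we find

$$E\{(\|u\|^2+\|v\|^2)\|u-v\|^2\}\le C\rho^4\left(\frac{n^2\kappa\delta}{k^2}+\frac{n\delta}k\right).$$

Since $k\le n_e^{1/3}\le n\kappa$, Lemma 2 and summation over the cells give

$$\mathrm{KL}(\mathbb P_j,\mathbb P_{j'})\le C\rho^4n^2\kappa\delta/k\le Cc_0^4\,n^2\kappa\delta\,\rho_n^{4+1/r}. \tag{B.9}$$

If the second term of (4) is the larger, (B.8) is at most $8c_0^2\ell$. Otherwise (B.9) is at most $Cc_0^4\ell$. By Fano's inequality, the average probability of identifying $j$ is at most

$$\frac{Cc_0^2\ell+\log2}{\log(d-1)}.$$

This is below $\epsilon$ for small $c_0$ and large $n$. Some pair $(j,\omega)$ has success probability no larger than the average. □

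**(B) Proof of Theorem 2(2)**

Use the same design with $Y=c_0n_e^{-1/2}X_j+\varepsilon$, for $j=2,\ldots,d$. The pairwise divergences are at most $2c_0^2\ell$, and Fano's inequality applies again. □

In example 1 of Section 3, (B.7) holds up to a factor of 2 for $j,j'\in\{w+1,w+2\}$. Replace $\ell$ by 1 in (4) and repeat (A) with these two hypotheses. Their divergence is at most $Cc_0^2$. By Pinsker's inequality they cannot be distinguished consistently when $c_0$ is small, which proves the necessity claimed there.

### Proofs of Theorem 3

**(A) The model**

To generate a haplotype, draw two independent fair signs. Copy them to each pair of loci $(2m-1,2m)$ in a uniformly random order, independently over pairs. Give an unpaired last locus an independent fair sign. Then flip every locus with probability $\delta$.

The correlation is 0 within a pair and $\alpha/2$ between loci of different pairs, where now $\alpha=(1-2\delta)^2$. In particular $\Sigma_{\{1,2\}}=I/2$, so (A3) holds with $\kappa=1/2$. Let

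$$Y=\beta_\omega(Z)(X_1+X_2)+\varepsilon.$$

Put $q_*=(n\delta)^{2/(4r+1)}$, and use (B.6) with $k=\lceil2q_*\rceil$ and $\rho=c_1k^{-r}$. If $q\ge q_*$, take all $\omega_l=1$. If $q<q_*$, take an extreme point of

$$\{\omega\in[-1,1]^k:\ \beta_\omega\perp B_1,\ldots,B_q\}.$$

It has at least $k-q\ge k/2$ coordinates equal to $\pm1$. In both cases $\mathrm{sd}(\beta_\omega)\ge\rho/\sqrt2\ge c(n\delta)^{-2r/(4r+1)}$.

We have $n\delta\rho^2\le C\sqrt{q_*}$. The condition $\delta\ge n^{-1/(4r+2)}$ is equivalent to $\delta\sqrt{q_*}\ge1$, so $n\rho^2\le Cq_*$. Let $\theta=\sqrt{n/2}\,(\int\beta_\omega B_l)_{l\le q}$, which is zero when $q<q_*$. In both cases,

$$\|\theta\|^2\le Cq,\qquad\delta\|\theta\|^2\le C\sqrt q. \tag{B.10}$$

**(B) Gaussian approximation of the scores**

Fix an integer $M\ge2$. Let $\mathbf B=(1,B_1,\ldots,B_q)^T(Z)$, and let $U$ stack $\mathbf B$ and the vectors $\sqrt2X_j\mathbf B$ for $j=1,\ldots,2M$. Put

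$$y=n^{-1/2}\sum_iU_iY_i,\qquad G=n^{-1}\sum_iU_iU_i^T,\qquad G_0=EUU^T.$$

Since $\|U\|^2=O(q)$, we have $\|G-G_0\|_F=O_p(q/\sqrt n)$.

The signal part of $y$ has total variance $O(q\rho^2)=O(qq_*/n)=o(1)$, because $q_*\le n^{2/7}$. The noise part can be written as $G^{1/2}\xi$, with $\xi$ standard normal and independent of the design. By (F5),

$$\|G^{1/2}-G_0^{1/2}\|_F^2=O_p(q^{3/2}/\sqrt n)=o_p(1).$$

Hence $y^0=Ey+G_0^{1/2}\xi$ satisfies $\|y-y^0\|=o_p(1)$. By (B.10), $\|y\|=O_p(\sqrt q)$, and so

$$\|G-G_0\|\,\|y\|=o_p(1). \tag{B.11}$$

**(C) A false pair has larger scores**

Split the block of variant $j$ into its constant coordinate $y^0_{j1}$ and its other $q$ coordinates $y^0_{j*}$. For $m=1,\ldots,M$, let

$$a_m=\frac{y^0_{2m-1,*}+y^0_{2m,*}}{\sqrt2},\qquad b_m=\frac{y^0_{2m-1,*}-y^0_{2m,*}}{\sqrt2}.$$

The correlations in (A) show that the $b_m$ are independent $N(0,I_q)$ vectors, independent of all the $a_m$. Also $a_1\sim N(\sqrt2\theta,I_q)$. For $m\ge2$, we have $a_m=\alpha a_1+\sqrt{1-\alpha^2}\,\zeta_m$, with $\zeta_m$ standard normal and independent of $a_1$.

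Since $1-\alpha^2\le8\delta$, (B.10) shows that each of

$$\|a_m\|^2-\|a_1\|^2,\qquad\|b_1\|^2-q,\qquad a_1^Tb_1,\qquad\|a_m\|,\qquad\sqrt q\,\frac{a_m^Tb_m}{\|b_m\|}$$

has second moment at most $Cq$. Fix $\epsilon>0$. There is $A$, not depending on $m$, $M$ or $n$, such that all five are at most $A\sqrt q$ in absolute value with probability at least $1-\epsilon$. Call this event $E_m$. It is independent of the radii $\|b_2\|,\ldots,\|b_M\|$.

Let $F_m$ be the event $4A+1\le\|b_m\|-\sqrt q\le4A+2$. Its probability is positive for each $q$ and has a positive limit as $q\to\infty$. It is therefore at least some $\pi_A>0$ for all $q$.

On $E_m\cap F_m$, for $j\in\{1,2\}$ and $j'\in\{2m-1,2m\}$,

$$2\|y^0_{j'*}\|^2-2\|y^0_{j*}\|^2\ge\|b_m\|^2-q-4A\sqrt q-2A\|b_m\|\ge2\sqrt q.$$

On the same event $\|y^0_{j'*}\|\le(5A+3)\sqrt q$. Thus $\|y^0_{j'*}\|-\|y^0_{j*}\|\ge2\tau$ for some $\tau>0$ depending only on $A$.

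The constant coordinates are independent of the others and obey the same calculation with $q=1$ and $\theta=0$. Take $A$ large enough for both calculations, and choose $M$ so that $(1-\pi_A^2)^{M-1}\le\epsilon$. With probability at least $1-\epsilon$, some $m\ge2$ satisfies both radius conditions. The first such $m$ depends only on the radii, so both events of type $E_m$ hold for it with conditional probability at least $1-2\epsilon$.

By (B), with probability at least $1-3\epsilon-o(1)$ there is therefore $m\ge2$ such that

$$\|y_{j'*}\|\ge\|y_{j*}\|+\tau,\qquad|y_{j'1}|\ge|y_{j1}|+\tau \tag{B.12}$$

for all $j\in\{1,2\}$ and $j'\in\{2m-1,2m\}$.

**(D) Proof of Theorem 3(1)**

A correctly classified fit has values $n^{-1/2}U_i^T\gamma$, where $\gamma$ is supported on blocks $0,1,2$ and $w=\|(\gamma_1,\gamma_2)\|>0$. Its residual sum of squares is

$$\|\mathbf Y\|^2-2\gamma^Ty+\gamma^TG\gamma.$$

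The restriction of $G_0$ to block 0 and any one pair is the identity, and $\|G-G_0\|\le1/2$ with probability tending to 1. So if $\|\gamma\|>4\|y\|$, or if the penalty is infinite, the zero fit has strictly smaller $Q$.

Otherwise, define $\gamma'$ by keeping block 0 and moving blocks 1 and 2 to the pair in (B.12). Preserve the length of each constant part and each varying part, and align each with its new score. The penalty does not change. By (B.12),

$$(\gamma'-\gamma)^Ty\ge\tau w.$$

Since $\gamma'^TG_0\gamma'=\gamma^TG_0\gamma$ and $\|\gamma'-\gamma\|=\sqrt2w$,

$$|\gamma'^TG\gamma'-\gamma^TG\gamma|=|(\gamma'-\gamma)^T(G-G_0)(\gamma'+\gamma)|\le8\sqrt2\,\|G-G_0\|\,\|y\|\,w.$$

By (B.11), this is less than $\tau w$ with probability tending to 1, and then $\gamma'$ has strictly smaller $Q$. The events used depend on neither $\gamma$ nor the penalty. As $\epsilon$ is arbitrary, part (1) follows. □

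**(E) Proof of Theorem 3(2)**

Since $\delta\ell\to0$, eventually $n_e\ge n\delta^2\to\infty$. So (A4) holds with $s=2$. Dividing (4), with $\kappa=1/2$, by $(n\delta)^{-2r/(4r+1)}$ gives

$$(2\delta\ell)^{r/(4r+1)}+\big(\ell/\sqrt{q_*}\big)^{1/2}\le(2\delta\ell)^{r/(4r+1)}+(\delta\ell)^{1/2}\to0.$$

The interactions therefore eventually exceed $C_0\rho_n$, and Theorem 1 applies. □
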